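# Sharp bounds on the delay caused by new observations in weak constraint 4D-Var, in Greenbaum's model of finite precision

Claude

*Autonomous unpublished manuscript*

## Abstract

New observations change the linear systems of weak constraint four-dimensional variational data assimilation by low rank terms. We determine how much this can delay the conjugate gradient method in Greenbaum's model of finite precision arithmetic, where every eigenvalue is replaced by an interval of half-width $\delta$. Suppose that the smallest eigenvalue of the positive definite formulation is at least $3\delta$ and that the model predicts $k$ iterations. After $p$ observations are added it predicts at most $(2p+4)2^pk^{p+1}$, and we construct systems for which it predicts exactly $2^pk^{p+1}$. If all the eigenvalues lie within a factor $(\lambda_{\max}/\delta)^\theta$ of each other, with $0<\theta<1$ fixed, the optimal exponent is instead $\sqrt{p+1}$, up to powers of $\log(\lambda_{\max}/\delta)$. For the two saddle point formulations, with no restriction on conditioning, we show that the exponent is at least $p+1$.

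**Keywords:** data assimilation, weak constraint 4D-Var, conjugate gradients, finite precision, low rank updates, saddle point systems.

## 1 Introduction

Weak constraint four-dimensional variational data assimilation (4D-Var) fits a trajectory to a prior estimate, an imperfect dynamical model and a set of observations. Most of its cost lies in large symmetric linear systems, which can be written in positive definite or saddle point form [1, 2]. The observing network changes from one assimilation window to the next, while the time available for the solver does not. It is therefore useful to know how sensitive the number of iterations is to the network.

Daužickaitė, Lawless, Scott and van Leeuwen [1] used interlacing to find the directions in which eigenvalues move when observations are added. For uncorrelated observation errors, no eigenvalue of the positive definite matrix moves towards zero, and they noted that this can accelerate the solver. They drew no general conclusion about convergence for the saddle point matrices. We ask how far such spectral information can be turned into a guarantee on the number of iterations.

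Earlier results on low rank updates concern exact arithmetic. Farrell [3] showed that an update of rank $p$ multiplies the number of distinct eigenvalues of a diagonalisable matrix by at most $p+1$. One observation thus at most doubles the worst-case number of steps to termination. Carr, de Sturler and Embree [4] analysed low rank plus small perturbations of the identity.

In practice, the conjugate gradient method (CG) can lose orthogonality early in data assimilation problems [5]. Greenbaum [6] showed that finite precision CG behaves like exact CG on a larger matrix whose eigenvalues lie in small intervals around the original ones; see also [7, 8]. Strakoš [9] exhibited spectra on which rounding causes long delays. Musco, Musco and Sidford [10] proved that the intervals around polylogarithmically many eigenvalues can require a polynomial whose degree is a power of the condition number. Our examples use widely spread eigenvalues in a similar way. We know of no earlier bound on how the iteration count in this model changes under a low rank update.

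We show that the worst-case change is polynomial and find its exponent. For the positive definite formulation, with smallest eigenvalue at least three times the half-width $\delta$, a count of $k$ can grow to order $k^{p+1}$ and no further. If the condition number is kept below $(\lambda_{\max}/\delta)^\theta$ with $\theta<1$, the exponent is $\sqrt{p+1}$, up to logarithmic factors in $\lambda_{\max}/\delta$. Both exponents are attained with direct observations, diagonal covariances and extreme eigenvalues that move by at most $\delta$. Hence no sharpening of the spectral intervals in [1] can detect the delay. All our results concern the count predicted by the model, rather than the rounding errors of a particular run.

Section 2 describes the systems and the model. The upper bounds are proved in Section 3. Section 4 gives the examples, including those for the saddle point formulations, and Section 5 concludes.

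## 2 Variational data assimilation

### 2.1 The three formulations

Let the states $x_0,\dots,x_N$ belong to $\mathbb R^n$. The matrix $\mathbf L$ is block lower bidiagonal, with identity blocks on the diagonal and the negated linearised models $-M_i$ below it. The block diagonal matrix $\mathbf D$ holds the background and model error covariances, $\mathbf H$ is the linearised observation operator, and $\mathbf R$ is the observation error covariance. All covariances are positive definite. The coefficient matrices studied in [1] are

$$
\mathcal A_3=\begin{pmatrix}\mathbf D&0&\mathbf L\\0&\mathbf R&\mathbf H\\\mathbf L^T&\mathbf H^T&0\end{pmatrix},\qquad
\mathcal A_2=\begin{pmatrix}\mathbf D&\mathbf L\\\mathbf L^T&-\mathbf H^T\mathbf R^{-1}\mathbf H\end{pmatrix},
$$

$$
\mathcal A_1=\mathbf L^T\mathbf D^{-1}\mathbf L+\mathbf H^T\mathbf R^{-1}\mathbf H .
$$

A tilde marks a quantity after $p\ge1$ observations have been added, with $\mathbf L$ and $\mathbf D$ unchanged. The new errors may be correlated with each other and with the old ones. Writing

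$$
\tilde{\mathbf H}=\begin{pmatrix}\mathbf H\\ H_+\end{pmatrix},\qquad
\tilde{\mathbf R}=\begin{pmatrix}\mathbf R&Y^T\\Y&R_+\end{pmatrix},\qquad K=H_+-Y\mathbf R^{-1}\mathbf H,
$$

block elimination gives

$$
\tilde{\mathcal A}_1=\mathcal A_1+K^T(R_+-Y\mathbf R^{-1}Y^T)^{-1}K .
$$

The update is positive semidefinite and has rank at most $p$. By Weyl's inequalities the eigenvalues do not decrease, and an open interval that contains no eigenvalue of $\mathcal A_1$ contains at most $p$ eigenvalues of $\tilde{\mathcal A}_1$.

### 2.2 The interval model

Fix a tolerance $0<\varepsilon\le1/3$ and put $\ell=\operatorname{arccosh}(1/\varepsilon)$. For a compact set $S\subset\mathbb R\setminus\{0\}$, define

$$
r_j(S)=\min_{\deg q\le j,\ q(0)=1}\ \max_{x\in S}|q(x)|,\qquad k(S)=\min\{j:r_j(S)\le\varepsilon\}.
$$

For a symmetric matrix $A$ and $\delta>0$, let $S_\delta(A)$ be the union of the intervals $[\lambda-\delta,\lambda+\delta]$ over its eigenvalues. The *iteration count* of $A$ is

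$$
k_\delta(A)=k(S_\delta(A)).
$$

This is the number of steps that the standard polynomial bound guarantees for CG or MINRES on every symmetric matrix, of any order, with spectrum in $S_\delta(A)$. In Greenbaum's analysis, $\delta/\|A\|$ depends on the unit roundoff, the order of $A$ and the number of steps. We treat $\delta$ as a parameter and keep it fixed when observations are added.

## 3 Bounds for the $1\times1$ block formulation

### 3.1 Preliminaries

In this section a *set* is a finite union of nondegenerate compact intervals in $(0,\infty)$. We use potential theory, as is customary for Krylov methods [11]. A set $F$ has an equilibrium probability measure $\mu_F$ and a Green's function with pole at infinity,

$$
G_F(z)=\gamma(F)+\int\log|1-z/t|\,d\mu_F(t),\qquad \gamma(F)=G_F(0).
$$

This function is continuous, nonnegative and zero on $F$. We need the following standard facts [12].

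- **(F1)** Let $v$ be continuous on $\mathbb C$, harmonic off $F$, and equal to $c\log|z|+O(1)$ at infinity. If $v\le0$ on $F$, then $v\le cG_F$. If $v\ge0$ on $F$, then $v\ge cG_F$.
- **(F2)** Enlarging $F$ decreases its Green's functions. It also decreases the equilibrium measure on the original set.
- **(F3)** We have $\gamma([\lambda-\delta,\lambda+\delta])=\operatorname{arccosh}(\lambda/\delta)$. If $I$ is an interval of length $d$ and $t\in I$, then $\int\log|x-t|\,d\mu_I(x)=\log(d/4)$.
- **(F4)** The Green's function with pole at zero is $G^0_F(z)=\gamma(F)+\int\log|1-t/z|\,d\nu(t)$ for a probability measure $\nu$ on $F$.

Let $\mathrm{PW}(F)$ be the sum, over the bounded gaps of $F$, of the maximum of $G_F^0$ on the gap. By (F2) and (F4), each term is at most $\gamma(F_-)$, where $F_-$ is the part of $F$ to the left of that gap.

**Theorem 1** (Christiansen, Simon and Zinchenko [13, (1.8), Proposition 3.7 and Theorem 3.8]). *For every set $F$ and $j\ge1$,*

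$$
1\le r_j(F)\cosh(j\gamma(F))\le e^{\mathrm{PW}(F)} .
$$

*There is also a set $\hat F$ with $F\subset\hat F\subset[\min F,\max F]$ such that every component of $\hat F$ has $\mu_{\hat F}$-mass at least $1/j$ and $r_j(F)=1/\cosh(j\gamma(\hat F))$.*

Since $\log(2/\varepsilon)\le1.1\ell$, it follows that

$$
\frac{\ell}{\gamma(F)}\le k(F)\le1+\frac{1.1\ell+\mathrm{PW}(F)}{\gamma(F)}. \tag{1}
$$

We first describe how $\gamma$ changes when a set is extended to the right.

**Lemma 1.** *Let $F\subset F^*$ and $J$ be sets with $\max F^*\le\min J$. Then:*

*(a) $\gamma(F\cup J)\ge\mu_{F\cup J}(F)\,\gamma(F)$.*

*(b) $\gamma(F^*\cup J)/\gamma(F^*)\ge\gamma(F\cup J)/\gamma(F)$.*

*(c) Suppose that $\min F\ge2\delta$ and that $F$ contains an interval of length $2\delta$. Put $I(a)=[a,a+2\delta]$. For $a\ge\max F$, the quantity $\gamma(F\cup I(a))$ is nonincreasing in $a$ and is at least $\gamma(F)/2$.*

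*Proof.* (a) Let $v(z)=\gamma(F\cup J)+\int_F\log|1-z/t|\,d\mu_{F\cup J}(t)$. For $x\in F$ and $t\in J$ we have $|1-x/t|\le1$, so $v\ge0$ on $F$. Apply (F1) at $z=0$.

(b) Put $c=\gamma(F\cup J)/\gamma(F)<1$. We claim that $G_{F\cup J}\le cG_F$ on $(0,\min J]$. Otherwise there are $c_1\in(c,1)$ and $x\in(0,\min J)$ such that $h=G_{F\cup J}-c_1G_F$ satisfies $h(0)<0<h(x)$.

The function $h$ is harmonic off $F\cup J$, zero on $F$ and nonpositive on $J$, and it tends to $+\infty$ at infinity. By the maximum principle, the component of $\{h<0\}$ containing $0$ meets $J$, and the component of $\{h>0\}$ containing $x$ is unbounded. Since $h(\bar z)=h(z)$, we obtain disjoint paths in the closed upper half-plane from $0$ to $J$ and from $x$ to infinity. This is impossible, which proves the claim.

Thus $v=G_{F\cup J}-cG_F+cG_{F^*}$ is nonpositive on $F^*$. It is nonpositive on $J$ by (F2). Now (F1) gives $c\gamma(F^*)=v(0)\le\gamma(F^*\cup J)$.

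(c) Let $\mu=\mu_{F\cup I(a)}$ and $\omega=\mu(I(a))$. Two intervals of equal length share their equilibrium mass equally, so $\omega\le1/2$ by (F2). Part (a) then gives the lower bound.

For monotonicity, translate the part of $\mu$ on $I(a)$ to the left by $s\le a-\max F$. Call the result $\mu_s$, and put

$$
v_s(z)=\gamma(F\cup I(a))+\int\log|1-z/t|\,d\mu_s(t).
$$

On $F$ we have $v_s\le v_0=0$. For $x\in I(a)$ and $s<a-\max F$,

$$
\frac{d}{ds}v_s(x-s)=-\int_F\frac{d\mu(t)}{x-s-t}+\int_{I(a)}\frac{d\mu(t)}{t-s}\le\frac{-(1-\omega)+\omega}{a-s}\le0 ,
$$

where we used $t\ge2\delta$ in the first integral. Hence $v_s\le0$ on $F\cup I(a-s)$, and (F1) gives $\gamma(F\cup I(a))\le\gamma(F\cup I(a-s))$. ∎

For the rest of this section we assume that $\lambda_{\min}(\mathcal A_1)\ge3\delta$, and we write $k=k_\delta(\mathcal A_1)$ and $\tilde k=k_\delta(\tilde{\mathcal A}_1)$.

**Lemma 2.** *There is a set $E\supset S_\delta(\mathcal A_1)$, with the same convex hull and with components $E_1<\dots<E_m$, that has the following properties.*

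*(a) Each $E_j$ has length at least $2\delta$. The numbers $\gamma_j=\gamma(E_1\cup\dots\cup E_j)$ satisfy $\gamma_m\ge\ell/k$ and $\gamma_j\le(k/j)\gamma_m$. Also $m\le k$.*

*(b) The set $\tilde E=E\cup S_\delta(\tilde{\mathcal A}_1)$ consists of $E$ together with at most $p$ intervals, called pieces, in the closure of the gap to the right of each $E_j$. The pieces have disjoint interiors and lengths at most $2\delta$.*

*Proof.* Apply Theorem 1 to $F=S_\delta(\mathcal A_1)$ with degree $k$, and let $E$ consist of the components of $\hat F$ that meet $F$. Each of them contains a component of $F$. By (F2), $\gamma(E)\ge\ell/k$ and $\mu_E(E_j)\ge1/k$. Lemma 1(a) now gives $\gamma_m\ge(j/k)\gamma_j$.

Suppose that the interval around a new eigenvalue meets the gap to the right of $E_j$. That eigenvalue lies strictly between the last old eigenvalue in $E_j$ and the next old eigenvalue, taken to be $+\infty$ if $j=m$. There are at most $p$ such new eigenvalues. No new interval extends to the left of $E_1$. Removing overlaps gives the pieces. ∎

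### 3.2 A bound for arbitrary conditioning

**Theorem 2.** *If $\lambda_{\min}(\mathcal A_1)\ge3\delta$, then*

$$
\tilde k\le(2p+4)\,2^p\,k^{p+1}.
$$

*Proof.* Build $\tilde E$ from left to right, starting with $E_1$ and adding one piece or component at a time. Put $F_j=E_1\cup\dots\cup E_j$.

Let $J$ be a piece between $E_j$ and $E_{j+1}$. By Lemma 1(b), (F2) and Lemma 1(c), adding it multiplies $\gamma$ by at least

$$
\frac{\gamma(F_j\cup J)}{\gamma_j}\ge\frac{\gamma(F_j\cup I(\min J))}{\gamma_j}\ge\frac{\gamma(F_j\cup I(\min E_{j+1}))}{\gamma_j}\ge\frac{\gamma_{j+1}}{\gamma_j}.
$$

By Lemma 1(b), the same lower bound holds when $E_{j+1}$ is added. Each piece to the right of $E_m$ multiplies $\gamma$ by at least $1/2$. Therefore every stage $F^*$ of the construction that contains $F_j$ satisfies

$$
\frac{\gamma(F^*)}{\gamma(\tilde E)}\le2^p\Big(\frac{\gamma_j}{\gamma_m}\Big)^{p+1}\le2^p\Big(\frac kj\Big)^{p+1}. \tag{2}
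$$

Taking $F^*=E_1$ in the first inequality gives

$$
\frac{\ell}{\gamma(\tilde E)}\le2^p\Big(\frac{\gamma_1}{\gamma_m}\Big)^p\frac{\ell}{\gamma_m}\le2^pk^{p+1}.
$$

The gap to the right of $E_j$ contains at most $p+1$ bounded gaps of $\tilde E$. Applying (2) to each of them gives

$$
\frac{\mathrm{PW}(\tilde E)}{\gamma(\tilde E)}\le(p+1)2^pk^{p+1}\sum_{j\ge1}j^{-2}.
$$

The result follows from $\tilde k\le k(\tilde E)$ and (1). ∎

### 3.3 A bound for moderately conditioned systems

We now keep the spectrum further from zero, relative to $\delta$.

**Theorem 3.** *Fix $0<\theta<1$. Suppose that $\lambda_{\min}(\mathcal A_1)\ge3\delta$ and*

$$
\frac{\lambda_{\max}(\tilde{\mathcal A}_1)}{\lambda_{\min}(\mathcal A_1)}\le\Big(\frac{\lambda_{\max}(\tilde{\mathcal A}_1)}{\delta}\Big)^{\theta}. \tag{3}
$$

*Put $\tau=\log(\lambda_{\min}(\mathcal A_1)/\delta)$ and $X=k\max\{1,\tau/\ell\}$. Then*

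$$
\tilde k\le C\,X^{\sqrt{p+1}}\,e^{C\sqrt{\log X}},
$$

*where $C$ depends only on $p$ and $\theta$.*

In particular, $\tilde k\le k^{\sqrt{p+1}+o(1)}$ as $k\to\infty$ if the tolerance is at most a fixed positive power of $\delta/\lambda_{\min}$. The same holds for any tolerance if $\log\tau=o(\log k)$.

The proof turns the equilibrium problem into a second order equation in $\log x$, in which the pieces multiply the potential term by at most $p+1$. The square root then comes from a test function argument, in the spirit of Schroeder's variational formula for the decay of Green's functions [14]. Below, $C$ denotes constants that depend only on $p$ and $\theta$.

**Notation.** We regard sets and measures as functions of $s=\log x$. Put $a=\min E$ and $b=\max\tilde E+\tau$ in this coordinate. Condition (3) gives $b-a\le C\tau$. Let

$$
\varphi(u)=-\log(1-e^{-|u|})=\sum_{i\ge1}\frac{e^{-i|u|}}{i},\qquad
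\Phi(\sigma,\rho)=\iint\varphi(t-s)\,d\sigma(s)\,d\rho(t),
$$

and write $\Phi(\sigma)=\Phi(\sigma,\sigma)$. With $\beta=0.52$ and $c_i=\min\{1,7/i\}$, define

$$
\varphi_2(u)=\sum_{i\ge1}c_i\frac{e^{-i|u|}}{i},\qquad \varphi_1=\varphi-\varphi_2,\qquad
\varphi_3(u)=\varphi(u)(e^{\beta u_+}-1),
$$

where $u_+=\max\{u,0\}$. The corresponding forms are $\Phi_1$, $\Phi_2$ and $\Phi_3$. The first two are positive definite, and $\varphi_2$ is bounded.

**Lemma 3.** *For finite positive measures $\sigma$ and $\rho$, we have $\Phi_3(\sigma,\rho)\le0.41\sqrt{\Phi_2(\sigma)\Phi_2(\rho)}$.*

*Proof.* Put $b_i=\beta/(i-\beta)$. The Fourier transforms satisfy

$$
|\hat\varphi_3(\xi)|=\Big|\sum_{i\ge1}\frac{\beta}{i(i-\beta+\mathrm i\xi)(i+\mathrm i\xi)}\Big|\le\sum_{i\ge1}\frac{b_i}{i^2+\xi^2},\qquad
\hat\varphi_2(\xi)=\sum_{i\ge1}\frac{2c_i}{i^2+\xi^2}.
$$

We have $b_1-0.82<0.27$, and $b_i\le0.82c_i$ for $i\ge2$. Since $b_2<0.36$ and $b_i<0.21$ for $i\ge3$,

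$$
\sum_{i=2}^7\frac{0.82-b_i}{i^2}>0.27 .
$$

Using $i^2+\xi^2\le i^2(1+\xi^2)$, we obtain $|\hat\varphi_3|\le0.41\hat\varphi_2$. Parseval's identity and the Cauchy–Schwarz inequality finish the proof. ∎

The next lemma moves mass from the pieces back onto $E$.

**Lemma 4.** *Let $\tilde\sigma$ be a finite positive measure on $\tilde E$ with $\Phi(\tilde\sigma)<\infty$. There is a positive measure $\sigma$ on $E$ such that*

$$
\Phi_1(\sigma)\le(p+1)\Phi_1(\tilde\sigma),\qquad \Phi_2(\sigma-\tilde\sigma)\le C\Phi(\tilde\sigma)/\tau .
$$

*Moreover, $\int f\,d\tilde\sigma\le\int f\,d\sigma+C\sqrt{\Phi(\tilde\sigma)}$ for every $f$ on $[a,b]$ with $|f(s)-f(t)|^2\le2|s-t|$.*

*Proof.* Write $\tilde\sigma=\sigma_0+\sum_J\tilde\sigma_J$, where $\sigma_0$ lives on $E$ and $\tilde\sigma_J$ lives on the piece $J$ and has mass $\omega_J$. In the logarithmic coordinate, a piece in the gap after $E_j$ is no longer than $E_j$. Translate it to the left until its right endpoint is $\max E_j$. Let $\sigma_J$ be the translated measure and put $\sigma=\sigma_0+\sum_J\sigma_J$.

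Let $B_J$ be the convex hull of $J$ and its translate. Hulls belonging to different gaps have disjoint interiors. Almost every point therefore lies in at most $p$ hulls.

Consider a window $U=[x,x+r]$, and let $\mathcal B$ be the collection of pieces with $x+r\in B_J$. For $J\notin\mathcal B$ we have $\sigma_J(U)\le\tilde\sigma_J(U)$. Hence, for almost every $x$,

$$
\begin{aligned}
\frac{\sigma(U)^2}{p+1}&\le\Big(\sigma_0(U)+\sum_{J\notin\mathcal B}\sigma_J(U)\Big)^2+\sum_{J\in\mathcal B}\sigma_J(U)^2\\
&\le\tilde\sigma(U)^2+\sum_J\big(\sigma_J(U)^2-\tilde\sigma_J(U)^2\big).
\end{aligned}
$$

The second inequality follows by expanding the squares and comparing cross terms. The last sum has integral zero over $x$, by translation invariance. Also,

$$
\int\sigma([x,x+r])^2dx=\iint(r-|s-t|)_+\,d\sigma(s)\,d\sigma(t).
$$

Since $e^{-i|u|}=i^2\int_0^\infty(r-|u|)_+e^{-ir}dr$, the kernel $\varphi_1$ is a positive mixture of these kernels. This proves the first inequality.

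Each piece has logarithmic length at most $3e^{-\tau}$, and $\varphi(3e^{-\tau})\ge\tau/C$. Thus

$$
\sum_J\omega_J^2\le C\Phi(\tilde\sigma)/\tau. \tag{4}
$$

Divide the pieces into $p$ groups, each with at most one piece per gap. For distinct pieces $J,J'$ in one group, convexity of $\varphi_2$ on $(0,\infty)$ gives $\Phi_2(\sigma_J-\tilde\sigma_J,\sigma_{J'}-\tilde\sigma_{J'})\le0$. Each diagonal term is at most $2\varphi_2(0)\omega_J^2$. Therefore $\Phi_2(\sigma-\tilde\sigma)\le2p\varphi_2(0)\sum_J\omega_J^2$, and (4) gives the second inequality.

Finally,

$$
\int f\,d(\tilde\sigma-\sigma)\le\sum_J\omega_J\sqrt{2|B_J|}\le\Big(2p(b-a)\sum_J\omega_J^2\Big)^{1/2},
$$

and we apply (4) again. ∎

*Proof of Theorem 3.* Put $\alpha=\sqrt{p+1}$. Integrals without limits are taken over $[a,b]$.

**Step 1: the equation.** Let $\mu=\mu_E$ and $\gamma=\gamma(E)$, and define

$$
V(s)=\gamma+\int(s-t)_+\,d\mu(t),\qquad w=V'/V,\qquad \Lambda=\int w\,ds=\log\frac{V(b)}{\gamma}.
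$$

Then $V''=\mu$ and $G_E(e^s)=V(s)-(\varphi*\mu)(s)$. In particular, $V=\varphi*\mu$ on $E$.

For $0\le x\le e^s$, discarding the nonpositive contribution from $t>s$ gives

$$
0\le G_E(x)\le V(s)+\int_{t\le s}\log\big(e^{-s}|x-e^t|\big)\,d\mu(t).
$$

Average this over the equilibrium measure of $[0,e^s]$. By (F3), $w\le1/\log4<\alpha\beta$. Also $\gamma\le\tau+\log2$ by (F3), so

$$
\tau\le V(b)\le C\tau,\qquad 0\le\Lambda\le C\tau .
$$

All these statements hold as well for the quantities $\tilde\mu,\tilde\gamma,\tilde V,\tilde w,\tilde\Lambda$ associated with $\tilde E$.

Since $dw=d\mu/V-w^2ds$ and $w(a)=0$, every continuously differentiable $f$ satisfies

$$
\int f'^2ds+Z=\int(f'-wf)^2ds+w(b)f(b)^2,\qquad Z=\int\frac{f^2}{V}\,d\mu. \tag{5}
$$

The same identity holds with tildes.

**Step 2: a test function.** Define $f>0$ on $[a,b]$ by solving backwards

$$
\frac{f'}{f}=w-\eta,\qquad \eta=\min\Big\{\frac1{2f^2},\,\beta\Big\},\qquad f(b)^2=V(b).
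$$

The function $g=f/V$ satisfies $-g'/g=\eta$. Hence

$$
g(s)\le e^{\beta(t-s)_+}g(t)\qquad\text{for all } s,t\in[a,b]. \tag{6}
$$

Moreover, $-(g^2)'\le V^{-2}$ and $g(b)^2=\int_b^\infty V^{-2}$, so $g(s)^2\le\int_s^\infty V^{-2}$. As $V'$ is nondecreasing,

$$
wf^2\le V(s)\int_s^\infty V'V^{-2}=1 .
$$

It follows that $|(f^2)'|\le2$, so $f$ satisfies the condition in Lemma 4. The bound on $g$ also gives $f(a)^2\le b-a+\gamma\le C\tau$. Therefore

$$
\Delta:=\log\frac{f(b)}{f(a)}\ge-C .
$$

We have $w(b)f(b)^2=1$ and $\int\eta\,ds=\Lambda-\Delta$. By (5),

$$
Z\le\int f'^2ds+Z=\int f^2\eta^2ds+1\le\frac{\Lambda-\Delta}{2}+1\le\frac\Lambda2+C. \tag{7}
$$

**Step 3: comparison of the potential terms.** Put $\rho=g\mu$ and $\tilde\sigma=(f/\tilde V)\tilde\mu$. The inequality $2g(s)g(t)\le g(s)^2+g(t)^2$ and the identity $V=\varphi*\mu$ on $E$ give $\Phi(\rho)\le Z$. In the same way, $\Phi(\tilde\sigma)\le\tilde Z=\int f\,d\tilde\sigma$.

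Let $\sigma$ be given by Lemma 4. On $E$ we have $f=g\cdot(\varphi*\mu)$. Using (6), then Lemma 3, and then Lemma 4 with the Cauchy–Schwarz inequality, we obtain

$$
\begin{aligned}
\int f\,d\sigma&\le\Phi_1(\sigma,\rho)+\Phi_2(\sigma,\rho)+\Phi_3(\sigma,\rho)\\
&\le\sqrt{\Phi_1(\sigma)\Phi_1(\rho)}+1.41\sqrt{\Phi_2(\sigma)\Phi_2(\rho)}\\
&\le\alpha\sqrt{\Phi(\tilde\sigma)\Phi(\rho)}+C\sqrt{\Phi(\tilde\sigma)\Phi(\rho)/\tau}.
\end{aligned}
$$

Here we used $1.41<\alpha$. The last assertion of Lemma 4, together with $Z\le C\tau$, now gives

$$
\sqrt{\tilde Z}\le\alpha\sqrt Z+C. \tag{8}
$$

**Step 4: comparison of the growth rates.** Put $y=\tilde w-f'/f$ and $z=y-\alpha\eta$. By (5) with tildes, (7) and (8),

$$
\int f^2y^2ds\le\int f'^2ds+\tilde Z\le\alpha^2\int f^2\eta^2ds+C(\sqrt\Lambda+1).
$$

Let $\psi=2f^2\eta=\min\{1,2\beta f^2\}$. Since $y^2-\alpha^2\eta^2\ge2\alpha\eta z$,

$$
\int\psi z\,ds\le C(\sqrt\Lambda+1).
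$$

Where $\psi<1$ we have $\eta=\beta$, so $z\le-f'/f$ because $\tilde w<\alpha\beta$. Consequently,

$$
\int(1-\psi)z\,ds\le-\int_{f(a)}^{f(b)}\frac{(1-2\beta v^2)_+}{v}\,dv\le0 .
$$

The last inequality holds because the integrand vanishes for $v\ge1$, and $f(b)\ge1$. Adding the two estimates and using $\int z\,ds=(\tilde\Lambda-\Delta)-\alpha(\Lambda-\Delta)$ gives

$$
\tilde\Lambda\le\alpha\Lambda+C(\sqrt\Lambda+1). \tag{9}
$$

**Step 5: the iteration count.** By Lemma 2, $\ell\le k\gamma$ and

$$
\mathrm{PW}(\tilde E)\le(p+1)\sum_j\gamma_j\le(p+1)(1+\log k)k\gamma .
$$

Thus (1) gives

$$
\tilde k\le Ck(1+\log k)\,\gamma/\tilde\gamma\le Ck(1+\log k)\,e^{\tilde\Lambda-\Lambda}.
$$

Finally, $e^\Lambda\le C\tau/\gamma\le CX$. Substituting (9) proves the theorem. ∎

## 4 Examples

### 4.1 System setup

The structure of 4D-Var places no restriction on the interlacing patterns that we need.

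**Lemma 5.** *Let $0<\lambda_1<\dots<\lambda_{(p+1)m}$. There is a system with $n=p+1$, $N=m-1$, diagonal covariances and no observations for which the distinct eigenvalues of $\mathcal A_1$ are $\lambda_1,\lambda_{p+2},\lambda_{2p+3},\dots$. After $p$ direct observations of components of $x_N$ with uncorrelated errors, the eigenvalues of $\tilde{\mathcal A}_1$ are all the $\lambda_j$.*

*Proof.* Fix $1\le h\le p$. Put $z_i=\lambda_{(p+1)(i-1)+1}$ and $y_i=\lambda_{(p+1)(i-1)+1+h}$. These sequences interlace strictly, so

$$
\prod_{i=1}^m\frac{y_i-x}{z_i-x}=1+\sum_{i=1}^m\frac{v_i^2}{z_i-x}
$$

for some nonzero real $v_i$. Hence $\operatorname{diag}(z_i)+vv^T$ has the eigenvalues $y_i$.

As in [15], apply the Lanczos process to $\operatorname{diag}(z_i)$, starting from $v$, and reverse the order of the basis. This gives a positive definite tridiagonal matrix $T$ with eigenvalues $z_i$ such that $T+\|v\|^2e_me_m^T$ has eigenvalues $y_i$.

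Elimination from the last row upwards gives $T=\mathbf L^T\mathbf D^{-1}\mathbf L$, with $\mathbf L$ unit lower bidiagonal and $\mathbf D$ positive diagonal. This is a scalar system, and the update is an observation of its final state with variance $\|v\|^{-2}$. Take the direct sum of these $p$ systems and one unobserved copy. ∎

We will also use an explicit polynomial. Suppose that $\delta<\lambda_1<\lambda_2<\cdots$, and let $I_j=[\lambda_j-\delta,\lambda_j+\delta]$. Bounding each factor separately shows that $q(x)=\prod_i(1-x/\lambda_i)^{d_i}$ satisfies

$$
\max_{I_j}|q|\le(\delta/\lambda_j)^{d_j}\prod_{i<j}(\lambda_j/\lambda_i)^{d_i}. \tag{10}
$$

### 4.2 The $1\times1$ block formulation

**Theorem 4.** *For every $p\ge1$ and every power of two $k\ge2$, there is a system as in Lemma 5, with $\lambda_{\min}(\mathcal A_1)\ge3\delta$, such that*

$$
k_\delta(\mathcal A_1)=k,\qquad k_\delta(\tilde{\mathcal A}_1)=2^pk^{p+1}.
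$$

*There is also one with $k_\delta(\mathcal A_1)=k$ and $k_\delta(\tilde{\mathcal A}_1)\ge k^{p+1}$ in which the smallest eigenvalue is unchanged and the largest increases by at most $\delta$.*

*Proof.* Take $\delta=1$ and $\lambda_1=1/\varepsilon$, so that $\gamma(I_1)=\ell$. In (10), choose $d_1=1$ and $d_j=d_1+\dots+d_{j-1}$. This shows that any $h$ intervals starting with $I_1$ have count at most $2^{h-1}$.

For the reverse inequality, fix a set $F$ and let $I=[\lambda-1,\lambda+1]$ with $\lambda\to\infty$. Put $\omega=\mu_{F\cup I}(I)$. Averaging $G_{F\cup I}$ over $\mu_I$ gives

$$
0=(1-2\omega)\log\lambda+O(1),
$$

so $\omega\to1/2$. The function $v$ in the proof of Lemma 1(a) is $O(1/\lambda)$ on $F$. By (F1),

$$
\gamma(F\cup I)=(1-\omega)\gamma(F)+O(1/\lambda)\longrightarrow\gamma(F)/2 .
$$

Let $k=2^{m-1}$ and choose $\lambda_2,\dots,\lambda_{(p+1)m}$ successively. If each is large enough, then for every selection of $h$ intervals that includes $I_1$, the ratio $\ell/\gamma$ is as close as we wish to $2^{h-1}$. In particular, we may arrange that it exceeds $2^{h-1}-1$. By (1), the count is then exactly $2^{h-1}$.

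Lemma 5 now gives the counts $2^{m-1}=k$ and $2^{(p+1)m-1}=2^pk^{p+1}$. For the last assertion, move the final $p$ points to within $\delta$ of the largest old eigenvalue. The first $(p+1)(m-1)+1$ intervals alone have count $k^{p+1}$. ∎

Thus Theorem 2 is sharp up to the factor $2p+4$. The next result shows that the exponent in Theorem 3 is also sharp.

**Theorem 5.** *Fix $p\ge1$, $0<\theta<1$ and $\varepsilon$. For all sufficiently large $\tau$ there is a system as in Lemma 5, satisfying (3) and $\lambda_{\min}(\mathcal A_1)=\delta e^\tau$, such that*

$$
\log k=\Theta(\tau^{1/4}),\qquad \tilde k\ge k^{\sqrt{p+1}-o(1)}\qquad(\tau\to\infty).
$$

*The smallest eigenvalue is unchanged and the largest increases by at most $\delta$.*

*Proof.* Consider $h=\Theta(\sqrt\tau)$ points $\lambda_j=\delta e^{\tau_j}$, where $\tau_j=\tau r^{1-j}$ and $1-r=\Theta(\tau^{-1/2})$. Let $S$ be the union of their intervals. We first show that

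$$
\log k(S)=h\sqrt{1-r}+O(\log\tau). \tag{11}
$$

Define $u_1=1$, $u_j=\sum_{i<j}(1-r^{j-i})u_i$ and $U_j=u_1+\dots+u_j$. Then

$$
\sum_{j\ge1}U_jz^{j-1}=\frac{1-rz}{1-2z+rz^2},\qquad
U_j=\frac{(1+\sqrt{1-r})^j+(1-\sqrt{1-r})^j}{2}.
$$

In particular, $\log U_h=h\sqrt{1-r}+O(1)=\Theta(\tau^{1/4})$.

For the upper bound in (11), assume $\tau\ge\log(1/\varepsilon)$ and use (10) with

$$
d_j=1+\Big\lceil\sum_{i<j}(1-r^{j-i})d_i\Big\rceil .
$$

The resulting polynomial is at most $\varepsilon$ in modulus on $S$. By induction $d_j\le2U_j$, so $k(S)\le2hU_h$.

For the lower bound, put $\gamma=\gamma(S)$ and $\omega_j=\mu_S(I_j)$. Consecutive $\tau_j$ differ by at least $c\sqrt\tau$ for some constant $c>0$. Averaging $G_S$ over $\mu_{I_j}$ and using (F3) gives

$$
(\tau_j+1)\omega_j\ge\gamma-O(e^{-c\sqrt\tau})+\sum_{i<j}(\tau_j-\tau_i)\omega_i .
$$

Either $\gamma=O(e^{-c\sqrt\tau})$, or the first two terms on the right sum to at least $\gamma/2$. In the second case, induction gives

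$$
\omega_j\ge(1+1/\tau)^{-j}\,\frac{\gamma}{2\tau}\,u_j .
$$

Since $\sum_j\omega_j=1$, both cases imply $\gamma=O(\tau/U_h)$. Now (1) completes the proof of (11).

Let $m=\lfloor\sqrt\tau\rfloor$, $\kappa=-\log(1-\theta)$ and $r=e^{-\kappa/((p+1)m)}$. Take the first $(p+1)(m-1)+1$ points of the sequence above, followed by $p$ points within $\delta$ of the last one, and apply Lemma 5. For large $\tau$ all the points lie in $[\delta e^\tau,\delta e^{\tau/(1-\theta)}]$, so (3) holds.

The old eigenvalues form a sequence of the same type, with $m$ points and parameter $r^{p+1}$. Hence (11) gives

$$
\log k=\sqrt{\kappa m}+O(\log\tau),\qquad \log\tilde k\ge\sqrt{(p+1)\kappa m}-O(\log\tau). \qquad ∎
$$

In these examples $X=k^{1+o(1)}$, so Theorem 3 shows that in fact $\tilde k=k^{\sqrt{p+1}+o(1)}$.

### 4.3 The saddle point formulations

**Theorem 6.** *For every $p\ge1$ and $m\ge2$, there are $\delta>0$ and a system as in Lemma 5 such that, for both $\mathcal A=\mathcal A_2$ and $\mathcal A=\mathcal A_3$,*

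$$
2^{m-1}\le k_\delta(\mathcal A)\le2(p+1)m\,2^m,\qquad k_\delta(\tilde{\mathcal A})\ge2^{(p+1)m-1}.
$$

*Hence $k_\delta(\tilde{\mathcal A})\ge k_\delta(\mathcal A)^{p+1-o(1)}$ as $m\to\infty$.*

*Proof.* Start from the first system of Theorem 4. Multiply all its covariances by $t$, take $\delta=1/t$, and let $t\to\infty$. Counts are invariant under scaling, so we consider $t\mathcal A$ with half-width one.

Let $\mathbf D$ and $\mathbf R$ denote the original covariances. For $x>0$, block elimination shows that $-x$ is an eigenvalue of $t\mathcal A_3$ exactly when

$$
\mathbf L^T(\mathbf D+xt^{-2}I)^{-1}\mathbf L+\mathbf H^T(\mathbf R+xt^{-2}I)^{-1}\mathbf H-xI
$$

is singular. For $t\mathcal A_2$, the matrix $\mathbf R$ is not shifted. Thus the negative eigenvalues converge to those of the original $-\mathcal A_1$, both before and after the observations are added. The inequalities $\ell/\gamma>2^{h-1}-1$ in the proof of Theorem 4 are strict, and $\gamma$ depends continuously on the endpoints. They therefore persist for large $t$, and (1) gives both lower bounds.

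With no observations, $t\mathcal A_2=t\mathcal A_3$ has $(p+1)m$ positive eigenvalues $\zeta_i$. By Weyl's inequalities, each is $\Theta(t^2)$. Let $q$ be the polynomial of degree $2^{m-1}$ used for $\mathcal A_1$ in Theorem 4, put $d=2^m$, and consider

$$
q(-x)^2\prod_i(1-x/\zeta_i)^{d+1}.
$$

On the negative intervals its modulus is at most $\varepsilon^2+o(1)$. On the interval around $\zeta_i$, the first factor is $O(t^{2d})$, the factor belonging to $\zeta_i$ is $O(t^{-2d-2})$, and the others are bounded. For large $t$ its modulus is therefore below $\varepsilon$ on all the intervals. Its degree is at most $2(p+1)m2^m$. ∎

## 5 Conclusions

We have determined the largest power to which $p$ new observations can raise the iteration count of the positive definite formulation in the interval model. Table 1 summarises the results.

| Formulation | Assumptions | Worst-case exponent | Theorems |
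|---|---|---|---|
| $\mathcal A_1$ | $\lambda_{\min}\ge3\delta$ | $p+1$ | 2, 4 |
| $\mathcal A_1$ | $\lambda_{\min}\ge3\delta$ and (3) | $\sqrt{p+1}$, up to powers of $\log(\lambda_{\max}/\delta)$ | 3, 5 |
| $\mathcal A_2$, $\mathcal A_3$ | none on conditioning | at least $p+1$ | 6 |

*Table 1: Growth of the count $k_\delta$ when $p$ observations are added, for fixed $p$ and $\theta$.*

The upper bounds use only that the update is positive semidefinite and of rank at most $p$. They therefore allow correlated observation errors. They also apply to symmetrically preconditioned systems that satisfy the same spectral assumptions, provided the preconditioner is unchanged. The examples show that the block structure of 4D-Var permits no smaller exponents.

Large counts in our examples require very small values of $\delta/\lambda_{\max}$. The examples mark the limits of what this model can guarantee, and we do not claim that they are typical of operational systems. We have not proved upper bounds for the saddle point formulations, and their exact exponents remain open.
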